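# On the Capacity Lost to Service Differentiation in Congested Network Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—An Internet Service Provider (ISP) that may offer more service classes earns more, but it need not build more. We determine how far its capacity can fall in the model of Zou, Ma, Wang and Xu. Suppose that user values have a monotone hazard rate and capacity has a constant unit cost. We prove that raising the permitted number of classes from $k$ to any $l>k$ preserves at least a fraction $1/e$ of the ISP's capacity, for every congestion function in the model. For every pair $k<l$, the attainable ratios of the two capacities are dense in $[1/e,\infty)$, even among markets where the extra classes add almost no profit. If the limit on classes is removed altogether, the bound holds for all convex costs. In contrast, no positive bound holds between two finite limits under general convex costs, or if only the virtual valuation is assumed monotone. For uniform values and a constant unit cost, the largest factor by which a limit of $k$ classes can raise capacity is $2$ for $k=1$ and $1+(\pi^2/12+o(1))/k^2$ for large $k$.

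## I. Introduction

Investment is central to the debate on service differentiation. Its supporters argue that premium classes raise the return on infrastructure. Its opponents reply that an ISP selling relief from congestion has a reason to keep capacity scarce. Both effects occur in theoretical models [3]–[5].

Zou, Ma, Wang and Xu [1] derived an ISP's profit-maximizing menu for general user distributions and congestion functions, with capacity either fixed or chosen by the ISP. For fixed capacity, they compared this menu numerically with the best single class, and advised regulators to encourage differentiation when capacity is scarce. They did not make the comparison when the ISP chooses its capacity. This leaves a question for a regulator who follows their advice: how much of the network can be lost when more classes are allowed?

The answer cannot be read from profits, because two menus with nearly equal profits may use very different capacities. Moreover, the best menu with $k$ classes solves a nonconcave problem and has no general closed form. Adding one class can move every price, and can sharply reduce the number of users who receive a given quality.

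In this work, we give sharp answers in the model of [1]. Let $W_k$ be the capacity that the ISP builds when it may offer at most $k$ classes, so that $W_\infty$ is the capacity derived in [1]. Our results are as follows.

- Under a monotone hazard rate (MHR), $W_\infty\ge W_k/e$ for every convex capacity cost. Our main result is that for linear costs, $W_l\ge W_k/e$ holds for all $l>k$ (Theorems 1 and 2).
- For each pair $k<l$, MHR markets with linear costs approach every ratio $W_l/W_k\ge1/e$. For $k=1$, the worst case can also remove almost all user surplus (Theorem 3).
- Integrated over all unit costs of capacity, the number of classes has no effect on investment. Every market therefore has unit costs at which more classes mean less capacity (Theorem 4).
- The ratio $W_l/W_k$ can be arbitrarily small if MHR is weakened to a monotone virtual valuation, or if $l$ is finite and the cost is only convex (Theorems 5 and 6).
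- For uniform values and linear costs, the supremum of $W_k/W_\infty$ is $2$ for $k=1$. For $k\ge2$ it is at most $1+\pi^2/(12(k-1)^2)$, and the constant $\pi^2/12$ is optimal (Theorem 7).

We know of no earlier tight worst-case bound on how the number of classes affects capacity. Section II reviews related work and Section III sets up the model. Section IV presents the $1/e$ bound and its tightness. Section V varies the market environment, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

The net neutrality literature has mostly studied the sign of the investment effect, in models where content providers pay for priority. Choi and Kim [3] found the sign to be ambiguous. Cheng *et al.* [4] found that neutrality usually gives the stronger incentive to expand, while Krämer and Wiewiorra [5] identified conditions under which tiering does. Hermalin and Katz [6] studied the welfare effects of restricting a seller to one quality. Chau *et al.* [7] gave conditions under which dividing a fixed capacity into classes raises profit and welfare.

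The model of [1] adds a shared capacity to the screening model of Mussa and Rosen [2]. Wilson [8], Wong [9] and Bergemann *et al.* [10] studied the profit lost by finite menus, which is of order $1/k^2$ under smoothness conditions. The link between finite menus and quantization, which we use in Theorem 7, is developed in [10]. Recent work bounds the revenue lost by short price lists [11] and the profit lost by short menus in two-sided screening [12]. Theorem 3 shows that even an arbitrarily good profit guarantee does not narrow the range of capacity ratios over MHR markets.

We borrow several tools. Pricing each quality increment separately is the demand-profile or upgrades approach [8], [14], which Itoh [13] used to study the welfare effect of adding a product. The fact that a monopoly price sells to at least a fraction $1/e$ of an MHR market is standard [15], and Theorem 1 is a short consequence of it. Lemma 3 uses the lattice argument of Topkis [16] and the Monge inequality familiar from optimal interval partitions [17]. The main new step is Lemma 4, which compares two finite menus.

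## III. Model

### A. ISP and User Model

We use the variable capacity scenario of [1]. A unit mass of users have values $\theta\in[0,1]$, with distribution $F$ and a positive, continuously differentiable density $f$. Write $\bar F=1-F$. A class with congestion $q\in[0,1]$ and price $p$ gives utility $\theta v(q)-p$, and needs capacity $w(q)$ per user. Each user picks a best class or opts out.

The functions $v$ and $w$ are finite, decreasing and continuously differentiable, with $v'<0$, $v(0)=1$ and $v(1)=w(1)=0$. We call $x=v(q)$ the *quality*. The capacity per user at quality $x$ is $K(x)\triangleq w(v^{-1}(x))$. Building capacity $W$ costs $S(W)$, where $S$ is convex, nondecreasing and differentiable, and $S(0)=0$. The cost is *linear* if $S(W)=\lambda W$ for some $\lambda>0$.

The following conditions of [1] are in force throughout.

**Assumption 1.** The virtual valuation $G(\theta)\triangleq\theta-\bar F(\theta)/f(\theta)$ has a unique zero $\theta_0$ and is strictly increasing on $(\theta_0,1)$. The ratio $w'/v'$ is strictly decreasing; equivalently, $K'$ is strictly increasing.

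Any continuous, nonnegative and strictly increasing $K'$ can occur, since we may take $v(q)=1-q$ and $w(q)=K(1-q)$. A market is *MHR* if $f/\bar F$ is nondecreasing. This includes the distributions $F(\theta)=\theta^\alpha$, $\alpha=1$ being the uniform benchmark of [1], whenever their density meets the conditions above, as well as truncated exponential and normal distributions.

### B. Menus as Prices of Quality Increments

Consider a menu whose nonempty classes have qualities $x_1<\dots<x_n$ and prices $p_1<\dots<p_n$. Set $x_0=p_0=0$. By Lemma 1 of [1], a user buys quality at least $x_i$ when her value exceeds $(p_i-p_{i-1})/(x_i-x_{i-1})$. We regard this threshold as the price $\tau(x)$ of every quality *increment* $x\in(x_{i-1},x_i]$. For unsold increments we set $\tau(x)=1$.

A menu is thus a nondecreasing function $\tau:[0,1]\to[0,1]$. We call the intervals $(x_{i-1},x_i]$ its *cells* and the points $x_1,\dots,x_n$ its *cuts*. Its capacity and total user surplus are
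$$W(\tau)=\int_0^1\bar F(\tau(x))K'(x)\,dx,\qquad U(\tau)=\int_0^1\!\!\int_{\tau(x)}^1\bar F(t)\,dt\,dx .$$

### C. Profit Maximization with a Limit on Classes

An ISP limited to $k\in\{1,2,\dots,\infty\}$ classes solves
$$J_k\triangleq\max_\tau\ \int_0^1\tau(x)\bar F(\tau(x))\,dx-S(W(\tau)),\tag{1}$$
where $\tau$ is nondecreasing and takes at most $k$ values below $1$. The maximum is attained, by Helly's selection theorem. We write $W_k$ and $U_k$ for the capacity and user surplus of an optimal menu. If there are several optimal menus, our results hold for every choice.

## IV. Bounds on Capacity Investment

### A. Pricing a Single Increment

An increment that costs $c$ per user and has price $t$ earns
$$g(t,c)\triangleq(t-c)\bar F(t).$$
We have $\partial g/\partial t=f(t)(c-G(t))$. For $c\in[0,1)$, the profit therefore rises strictly up to the price $t^*(c)\triangleq G^{-1}(c)$ and falls strictly afterwards. Let $Q(c)\triangleq\bar F(t^*(c))$ be the demand at this price and $m(c)\triangleq t^*(c)-c$ the markup. For $c\ge1$, set $t^*(c)=1$ and $Q(c)=0$.

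**Lemma 1.** *In an MHR market, $c/m(c)$ is increasing on $[0,1)$. For all $c\in[0,1)$ and $t\in[0,1]$,*
$$m(c)\bar F(t)+g(t,c)\le e\,m(c)Q(c).\tag{2}$$

Lemma 1 implies that a price covering the cost attracts at most $eQ(c)$ users. It also shows that a price can come near this bound only by earning almost nothing.

### B. Removing the Limit

Theorem 2 of [1] says that without a limit, user $\theta$ buys increment $x$ when $G(\theta)\ge\mu K'(x)$, where $\mu=S'(W_\infty)$. Hence
$$W_\infty=\int_0^1Q(\mu K'(x))K'(x)\,dx.\tag{3}$$

**Theorem 1.** *For every convex cost and every $k$, we have $W_\infty\ge\beta W_k$, where $\beta\triangleq\inf_{0\le c<1}Q(c)/\bar F(c)$. Moreover, $\beta\ge1/e$ under MHR, and $\beta\ge1/2$ if $f$ is nondecreasing.*

The reason is that an optimal menu never sells an increment below its marginal cost. When each increment receives its own price, it keeps at least a fraction $\beta$ of its buyers, unless the marginal cost of capacity has risen.

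### C. Raising the Limit

This argument fails between two finite limits. In the larger menu, an increment may share a cell with much more expensive ones and lose most of its buyers. We must show that other increments make up for the loss.

Let the cost be linear, and let $c(x)\triangleq\lambda K'(x)$ be the cost of increment $x$. If $c(0)\ge1$, nothing is sold under any limit, so assume $c(0)<1$ in the next three lemmas. For an interval $I$ with mean cost $\bar c(I)$, define
$$g(t,I)\triangleq|I|\,g(t,\bar c(I)),\qquad \Pi(I)\triangleq\max_tg(t,I),\qquad \eta(I)\triangleq\frac{\bar c(I)}{m(\bar c(I))},$$
the last for $\bar c(I)<1$. At its best price, $I$ earns $\Pi(I)$ and the ISP spends $\eta(I)\Pi(I)$ on its capacity.

**Lemma 2.** *Let $k$ be finite.*

*a) Any assignment of prices to increments that uses at most $k$ prices below $1$ earns at most $J_k$, even if it is not monotone.*

*b) In an optimal menu, each increment in $(0,1)$ other than a cut has a price that is best for it among the menu's prices and $1$.*

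*c) An optimal menu has exactly $k$ cells. Each cell $I$ has $0<\bar c(I)<1$ and price $t^*(\bar c(I))$. In particular, $J_{k+1}>J_k$.*

Now fix $k<l<\infty$. Let $\tau$ be an optimal $k$-class menu with cuts $x_1<\dots<x_k$. Take an optimal $l$-class menu with cuts $y_1<\dots<y_l$ and cells $I_1,\dots,I_l$, and set $y_0=0$.

**Lemma 3.** *We have $x_{k-i}\le y_{l-i}$ for $0\le i\le k$.*

Lemma 3 states that above any quality, the larger menu has at least as many classes as the smaller one. Write $\Pi_j=\Pi(I_j)$ and $\eta_j=\eta(I_j)$. The smaller menu's spending on the increments of $I_j$ is
$$B_j\triangleq\int_{I_j}\bar F(\tau(x))c(x)\,dx .$$

**Lemma 4.** *In an MHR market, for every $r\in\{1,\dots,l\}$,*
$$\sum_{j\ge r}\frac{B_j}{\eta_j}\le e\sum_{j\ge r}\Pi_j .\tag{4}$$

Lemma 4 shows that a shortfall in one cell is covered by the cells above it. Under MHR those cells spend more per unit of profit, which gives our main result.

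**Theorem 2.** *In an MHR market with a linear cost, $W_l\ge W_k/e$ for all $1\le k<l\le\infty$.*

### D. Tightness of the Bounds

**Theorem 3.** *Fix $1\le k<l\le\infty$, $r\ge1/e$ and $\delta>0$. There is an MHR market with a linear cost in which*
$$|W_l/W_k-r|<\delta\quad\text{and}\quad J_l<(1+\delta)J_k .$$
*For $k=1$ and $r=1/e$, the market can also be chosen so that $U_l<\delta U_1$.*

Theorem 3 shows that the bound does not improve as $k$ grows. In the worst case, the top class of the smaller menu includes an expensive range of quality that barely pays for itself. One more class lets the ISP sell that range separately, to only a fraction $1/e$ of its former buyers. In the other direction, no finite factor bounds the capacity that an extra class can add.

## V. Impacts of the Market Environment

### A. Impacts of the Capacity Cost

We first vary the unit cost $\lambda$, writing $W_k(\lambda)$ and $J_k(\lambda)$. The next result does not need MHR.

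**Theorem 4.** *For every $1\le k\le\infty$,*
$$\int_0^\infty W_k(\lambda)\,d\lambda=\theta_0\bar F(\theta_0).$$
*For every $k<l$, there are arbitrarily small $\lambda>0$ with $W_l(\lambda)<W_k(\lambda)$. There are also $\lambda$ with $W_l(\lambda)>W_k(\lambda)$.*

Hence no further condition on $F$, $v$ and $w$ can guarantee that differentiation raises investment at all costs.

We next consider nonlinear costs. In the numerical study of [1], the ISP owns some capacity and pays only for expansion. A cost of this kind can defeat any bound between two finite limits.

**Theorem 5.** *For all $1\le k<l<\infty$ and $\delta>0$, there is an MHR market with a convex cost in which $W_l<\delta W_k$.*

**Summary of implications:** Whether differentiation raises or lowers investment always depends on the cost of capacity. In MHR markets with convex costs, abolishing a limit preserves a fraction $1/e$ of the network, while relaxing it partly carries no such guarantee.

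### B. Impacts of the User Distribution

A monotone virtual valuation suffices for the solution in [1], but not for a bound on investment.

**Theorem 6.** *For all $1\le k<l\le\infty$ and $\delta>0$, there is a market with a strictly increasing $G$ and a linear cost in which $W_l<\delta W_k$.*

The uniform distribution allows a much stronger conclusion. Let $\Gamma_k$ be the supremum of $W_k/W_\infty$ over markets with uniform values, a linear cost and $W_\infty>0$.

**Theorem 7.** *We have $\Gamma_1=2$, and*
$$\Gamma_k\le1+\frac{\pi^2}{12(k-1)^2}\quad(k\ge2),\qquad\lim_{k\to\infty}k^2(\Gamma_k-1)=\frac{\pi^2}{12}.$$

**Summary of implications:** With uniform values and a linear cost, abolishing a limit of four classes removes less than 9% of the capacity, whatever the congestion function. For other MHR distributions it can remove 63%. Experiments with uniform values can therefore greatly understate the risk to investment.

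## VI. Conclusion

We have determined how far capacity can fall when an ISP in the model of [1] may offer more classes. For MHR markets with linear costs, the sharp guarantee is $1/e$ between any two limits. For convex costs, the same guarantee holds when the limit is removed, and none holds between finite limits. Under a monotone virtual valuation alone, there is no guarantee in either case. A regulatory comparison made at fixed capacity should therefore be revisited when the ISP can adjust its network.

## Appendix

### A. Proofs of the Bounds

*Proof of Lemma 1.* The markup $m(c)$ equals $\bar F/f$ at $t^*(c)$. It is positive, and nonincreasing under MHR, so $c/m(c)$ increases.

Put $z=(t-t^*(c))/m(c)$. The function $\ln\bar F$ is concave with slope $-1/m(c)$ at $t^*(c)$, so $\bar F(t)\le Q(c)e^{-z}$. The left side of (2) equals $m(c)\bar F(t)(2+z)$. It is nonpositive if $z\le-2$. Otherwise it is at most $m(c)Q(c)(2+z)e^{-z}$, and $(2+z)e^{-z}\le e$. ∎

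*Proof of Theorem 1.* Since $\beta\le1$, we may assume that $k$ is finite and $W_\infty<W_k$. Put $\lambda=S'(W_k)\ge\mu$ and $c(x)=\lambda K'(x)$. Let the optimal $k$-class menu have cuts $x_1<\dots<x_n$ and increment prices $t_1<\dots<t_n<t_{n+1}=1$.

Lowering $x_i$ slightly is feasible. The derivative of (1) in $x_i$ is therefore nonnegative:
$$g(t_i,c(x_i))\ge g(t_{i+1},c(x_i)).$$
For $i=n$ this gives $c(x_n)\le t_n$. If $c(x_{i+1})\le t_{i+1}$, the right side is nonnegative, and so $c(x_i)\le t_i$. By induction, every sold increment has $c(x)\le\tau(x)<1$. For these increments,
$$\beta\bar F(\tau(x))\le\beta\bar F(c(x))\le Q(c(x))\le Q(\mu K'(x)).$$
Multiplying by $K'(x)$, integrating and using (3) gives $\beta W_k\le W_\infty$.

Under MHR, (2) with $t=c$ gives $\beta\ge1/e$. If $f$ is nondecreasing, then $\bar F(c)-Q(c)\le m(c)f(t^*(c))=Q(c)$, so $\beta\ge1/2$. ∎

*Proof of Lemma 2.* For $t'>t$, the difference $g(t',c)-g(t,c)$ is strictly increasing in $c$. Give each increment its best price among the assignment's prices and $1$. The result is nondecreasing in $x$, so it is a feasible menu, and it earns at least as much. This proves a). If b) failed at some increment, by continuity it would fail on an interval, and the same reassignment would be a strict improvement.

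By b), increments inside a cell $I$ satisfy $c(x)\le\tau(x)<1$. Hence $0<\bar c(I)<1$, and a) forces the price to be $t^*(\bar c(I))$. There is at least one cell, because $c(0)<1$ makes a positive profit possible. If there were fewer than $k$ cells, we could halve one and give each half its best price. The halves have mean costs different from that of the whole cell, so profit would rise strictly. ∎

*Proof of Lemma 3.* We first show that for $a\le a'\le b'\le b$,
$$\Pi((a,b])+\Pi((a',b'])\le\Pi((a,b'])+\Pi((a',b]).\tag{5}$$
This is clear if $a'=b'$. Otherwise, let $t$ and $t'$ be best prices for $(a,b]$ and $(a',b']$. The function $g(t',c(x))-g(t,c(x))$ is monotone in $x$ and has a nonnegative integral over $(a',b']$. It is therefore nonnegative on $(a,a']$ or on $(b',b]$. In the first case, price $(a,b']$ at $t'$ and $(a',b]$ at $t$. In the second case, do the reverse. This proves (5).

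Next, an optimal $l$-class menu is determined by its first cut. Suppose the cuts up to $y_j$ are known, with $j<l$. Then the price $t_j$ of the $j$th cell is known by Lemma 2c). By Lemma 2b) and continuity,
$$g(t_j,c(y_j))=g(t_{j+1},c(y_j)).$$
Since $g(\cdot,c(y_j))$ is strictly single-peaked, this determines $t_{j+1}>t_j$. That price determines the mean cost of the next cell, and hence $y_{j+1}$.

For a nondecreasing vector $u\in[0,1]^l$, with $u_0=0$, let $\Phi(u)=\sum_j\Pi((u_{j-1},u_j])$. Take $u=(0,\dots,0,x_1,\dots,x_k)$ and $y=(y_1,\dots,y_l)$. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. Applying (5) term by term gives
$$\Phi(u\wedge y)+\Phi(u\vee y)\ge\Phi(u)+\Phi(y)=J_k+J_l.$$
The vector $u\wedge y$ has at most $k$ nonzero entries, so $\Phi(u\wedge y)\le J_k$. Thus $u\vee y$ is the cut vector of an optimal $l$-class menu. Its first cut is $y_1$, because $u_1=0$. Hence $u\vee y=y$, which is the claim. ∎

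*Proof of Lemma 4.* For an interval $H$ with $0<\bar c(H)<1$ and any price $t$, inequality (2) reads
$$\frac{1}{\eta(H)}\int_H\bar F(t)c(x)\,dx\le e\,\Pi(H)-g(t,H).\tag{6}$$
By Lemma 2b), $\tau$ earns a nonnegative profit on every interval. We use downward induction on $r$, starting from the empty sums at $r=l+1$.

If no cut of $\tau$ lies in the interior of $I_r$, then (6) gives $B_r/\eta_r\le e\Pi_r$. Adding the induction hypothesis proves (4).

Otherwise, the cuts of $\tau$ divide $(y_{r-1},x_k]$ into consecutive intervals $H_0,H_1,\dots,H_n$. Here $H_0$ is an initial part of $I_r$, and $H_1,\dots,H_n$ are whole cells of $\tau$. Put
$$\Sigma=\sum_{j\ge r}\Pi_j,\qquad P=\Pi(H_0).$$
By Lemma 3, $y_{l-n}\ge x_{k-n}>y_{r-1}$, so $n+1\le l-r+1$. The $l$-class menu could thus replace its cells $I_r,\dots,I_l$ by $H_0,\dots,H_n$. It could also replace $I_r$ alone by $H_0$, leaving the rest of $I_r$ unsold. Lemma 2a) gives
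$$P+\sum_{i\ge1}\Pi(H_i)\le\Sigma,\qquad P\le\Pi_r.\tag{7}$$

Let $t$ be the price of $\tau$ on $H_0$. Since $\eta(H_0)\le\eta_r$, inequality (6) shows that $H_0$ contributes at most $eP-g(t,H_0)$ to the left side of (4). If $r=l$, then $n=0$, and (7) finishes the proof.

Assume now that $r<l$, and let $t_j$ be the price of $I_j$ in the $l$-class menu. Let $t^+$ be the smallest price above $t_r$ among the prices of $\tau$ and $1$. Put $\rho=\bar F(t^+)/\bar F(t_r)\in[0,1)$. We split the left side of (4) into three parts.

*Increments in $H_0$.* The $l$-class menu could stop selling $I_l$ and use the freed class for $H_0$. Hence $P-g(t_r,H_0)\le\Pi_l$. Using Lemma 2b) for $\tau$ and then $t^+>t_r$,
$$g(t,H_0)\ge g(t^+,H_0)\ge\rho\,g(t_r,H_0)\ge\rho(P-\Pi_l).$$
So $H_0$ contributes at most $(e-\rho)P+\rho\Pi_l$.

*Increments $x\in H_i\cap I_j$ with $i\ge1$ and $\tau(x)\le t_j$.* Both $H_i$ and $I_j$ are sold at their best prices in their own menus. Hence $\bar c(H_i)\le\bar c(I_j)$ and $\eta(H_i)\le\eta_j$. The total spending of $\tau$ on $H_i$ is $\eta(H_i)\Pi(H_i)$. These increments therefore contribute at most $\sum_{i\ge1}\Pi(H_i)\le\Sigma-P$.

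*Increments $x\in H_i\cap I_j$ with $i\ge1$ and $\tau(x)>t_j$.* These have fewer buyers under $\tau$ than at price $t_j$. Those in $I_j$ thus contribute at most $\Pi_j$, and those in $I_r$ at most $\rho\Pi_r$. There are none in $I_l$: by Lemma 3, the last cell of $\tau$ has mean cost at most $\bar c(I_l)$, and so has price at most $t_l$. The total is at most $\Sigma-(1-\rho)\Pi_r-\Pi_l$.

Adding the three parts and using $P\le\Pi_r\le\Sigma$, we obtain
$$\sum_{j\ge r}\frac{B_j}{\eta_j}\le2\Sigma+(e-1-\rho)P-(1-\rho)(\Pi_r+\Pi_l)\le2\Sigma+(e-2)\Pi_r\le e\Sigma.\qquad∎$$

*Proof of Theorem 2.* Theorem 1 covers $l=\infty$. If $c(0)\ge1$, all capacities are zero. Otherwise, $x_k\le y_l$ gives $\lambda W_k=\sum_jB_j$. Set $\eta_0=0$. The sequence $\eta_j$ is increasing by Lemma 1, so Lemma 4 yields
$$\lambda W_k=\sum_{r=1}^l(\eta_r-\eta_{r-1})\sum_{j\ge r}\frac{B_j}{\eta_j}\le e\sum_{j=1}^l\eta_j\Pi_j=e\lambda W_l.\qquad∎$$

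*Proof of Theorem 4.* The function $J_k(\lambda)$ is a maximum of affine functions with slopes in $[-K(1),0]$. It is therefore convex and Lipschitz, with $J_k'=-W_k$ at all but countably many points. At $\lambda=0$, pricing every increment at $\theta_0$ is optimal, so $J_k(0)=\theta_0\bar F(\theta_0)$. As $\lambda\to\infty$, only increments with $\lambda K'(x)<1$ can earn a profit, and their measure tends to zero. Hence $J_k(\lambda)\to0$, and the identity follows.

For any $\Lambda>0$ with $\Lambda K'(0)<1$, Lemma 2c) gives
$$\int_0^\Lambda(W_k-W_l)\,d\lambda=J_l(\Lambda)-J_k(\Lambda)>0.$$
The integral over $(\Lambda,\infty)$ is then negative. Both remaining claims follow. ∎

### B. Proofs of Tightness and the Uniform Case

Our examples are easiest to verify in *idealized markets*. In these, values and qualities range over arbitrary bounded intervals starting at $0$. The function $K'$ is a nonnegative, nondecreasing step function, whose constant pieces we call *blocks*. The cost $S$ may have a corner.

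The distribution is described by $\theta(s)$, the value of the user with a mass $s$ of users ranked above her. It is either uniform, or $\theta$ is Lipschitz and constant near $s=0$, with $\theta(1)=0$ and $s\theta(s)$ concave. Being constant near $s=0$ means that the highest value is an atom. The virtual valuation is $(s\theta)'$, and MHR means that $-s\theta'(s)$ is nondecreasing.

A menu specifies the nonincreasing mass $s(x)$ of buyers of increment $x$, with at most $k$ positive values. Its capacity is $W=\int s(x)K'(x)\,dx$ and its profit is $\int s(x)\theta(s(x))\,dx-S(W)$. Lemma 2a) and b) still hold for linear costs, by the same proof.

**Lemma 5.** *For every idealized market there is a sequence of markets as in Section III, up to a change of units, with the following property for each $k$. Their optimal profits converge to the idealized optimum, and every limit point of their pairs $(W_k,U_k)$ belongs to an optimal idealized menu. They have strictly increasing $G$, and they preserve MHR, uniform values and linear cost where these hold.*

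*Proof.* Leave a uniform distribution unchanged. Otherwise, approximate $(s\theta)'$ in $L^1$ by smooth nonincreasing functions with the same integral and the same value near $0$. Under MHR, instead approximate $-s\theta'$ by smooth nondecreasing functions that vanish on a fixed neighborhood of $0$, keeping $\theta(1)=0$.

In both cases, add $(1-s)/n$ to the $n$th approximation of $\theta$. The result is smooth with $\theta'<0$, so its density is smooth and positive. Its virtual valuation is strictly monotone, and MHR is preserved. These functions converge uniformly to $\theta$.

Approximate $K'$ in $L^1$ by continuous, positive, strictly increasing functions, and round off any corner of $S$. Profit, capacity and user surplus then converge uniformly over all menus $s(\cdot)$. They are continuous on the set of feasible menus, which is compact in $L^1$. Limits of optimal menus are therefore optimal. Finally, rescale values and qualities to $[0,1]$, and rescale $S$ to match. This changes none of the ratios that we study. ∎

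It now suffices to give idealized examples. In them, $\bar F(t)$ denotes the mass of users with value at least $t$.

*Proof of Theorem 3.* Fix $M>0$, put $b=k+1$ and $\lambda=1$, and let $\varepsilon>0$ be small. There are $k$ blocks of length $1$, with costs $1,\dots,k$. A last block has length $M$ and cost $c_\star\in\{b-\varepsilon^2,b+\varepsilon^2\}$. The highest value is $c_\star+\varepsilon$, and
$$\bar F(t)=\begin{cases}e^{-t},&0\le t\le b,\\ e^{-b-(t-b)/\varepsilon},&b\le t\le c_\star+\varepsilon.\end{cases}$$
This market is MHR. The unique best price for cost $j\le k$ is $j+1$, and for any cost in $[b-1,b-\varepsilon)$ it is $b$. The last block is best sold to the whole atom at $c_\star+\varepsilon$. It then earns at most $M\varepsilon$, and its demand tends to $e^{-b-1}$ as $\varepsilon\to0$.

With $l>k$ classes, every block receives its best price. Putting $A=\sum_{j=1}^kje^{-j-1}$, we get
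$$W_l\to A+Mbe^{-b-1}.$$

With $k$ classes, the ISP can still earn the full profit of the unit blocks. Hence $J_l/J_k\to1$. In any optimal menu, each unit block must earn within $M\varepsilon$ of its maximum. The $k$ prices therefore converge to $2,\dots,k+1$ respectively.

For small $\varepsilon$, it follows that each unit block uses its own price, and that the last block uses the highest price or is unsold. The highest price must then maximize
$$\max\{g(t,k),\ g(t,k)+Mg(t,c_\star)\}.$$
Both functions have their unique maximum at $b$, because $k$ and $(k+Mc_\star)/(1+M)$ lie in $[b-1,b-\varepsilon)$. So the highest price is $b$, and the last block is sold exactly when $c_\star<b$.

For $c_\star<b$ and $c_\star>b$, the ratio $W_l/W_k$ thus tends respectively to
$$\frac{A+Mbe^{-b-1}}{A+Mbe^{-b}}\qquad\text{and}\qquad\frac{A+Mbe^{-b-1}}{A}.$$
As $M$ ranges over $(0,\infty)$, these limits cover $(1/e,1)$ and $(1,\infty)$.

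Finally, let $k=1$ and $c_\star<b$. With one class, both blocks are sold at price $b$. With more classes, the last block is sold at the highest value and leaves no surplus. Hence $U_l/U_1=1/(1+M)$, and a large $M$ proves the last claim. ∎

*Proof of Theorem 5.* Choose $u>0$ so small that
$$\gamma\triangleq k-\sum_{j=l-k+1}^le^{ju}+u\sum_{j=1}^lj$$
lies in $(0,1)$. This is possible because $\gamma$ vanishes at $u=0$ and has a positive derivative there. Put $a=1-\gamma/2$.

Let $N$ be large and $b=(l+1)N$. Take $\bar F(t)=e^{-t}$ on $[0,b]$, with highest value $b$. For $j=1,\dots,l$, block $j$ has $K'=jN$ and length $e^{jN+1}$. A last block has $K'=b-\varepsilon$ and length $ae^b/\varepsilon$, where $0<\varepsilon<1$. Let
$$S(W)=\max\{W-C_0,0\},\qquad C_0=N\sum_{j=1}^lj.$$
After subtracting the constant $C_0$, the objective is $R-\max\{W,C_0\}$, where $R$ is the revenue. This is at most $R-W$.

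At price $t$, block $j$ contributes at most $\chi(t-jN)$ to $R-W$, where $\chi(z)=\max\{z,0\}e^{1-z}$. Its maximum contribution is $1$, attained only at $t=jN+1$ and with capacity $jN$. The last block contributes at most $a$, attained at price $b$.

Below, $o(1)$ refers to $N\to\infty$ and is uniform in $\varepsilon$. Block $j$ contributes $o(1)$ unless some price is within $N/3$ of $jN$. Each price is that close to at most one of $N,2N,\dots,lN$.

*With $l$ classes,* selling the first $l$ blocks at their best prices gives objective $l$. A menu that sells at a price of at least $b-1$ obtains at most $l-1+a+o(1)<l$. At lower prices, the last block makes a negative contribution. Hence the first menu is the unique optimum, and $W_l=C_0$.

*With $k$ classes,* the ISP can sell the first $k-1$ blocks at their best prices and all other blocks at price $b$. For small $\varepsilon$ this uses more than $C_0$, and gives objective at least $k-1+a=k-\gamma/2$.

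Consider instead a menu whose prices are all below $(1-u/N)(b-\varepsilon)$. Its objective is at most
$$R-(1-u/N)W-uC_0/N.$$
In this expression the last block contributes at most $0$, and block $j$ contributes at most $e^{ju}\chi(t-jN+ju)$ at price $t$. The objective is thus at most $k-\gamma+o(1)$, and the menu is not optimal.

An optimal menu therefore sells at some price of at least $b-(l+1)u-1$. Its first $l$ blocks then contribute at most $k-1+o(1)$ to $R-W$. The last block must contribute at least $a-o(1)>1/4$. That block contributes at most $\varepsilon/(b-\varepsilon)$ per unit of capacity, so $W_k\ge(b-\varepsilon)/(4\varepsilon)$. Fixing a large $N$ and letting $\varepsilon\to0$ gives $W_l/W_k\to0$. ∎

*Proof of Theorem 6.* Use the blocks in the proof of Theorem 3, with $c_\star=b-\varepsilon^2$. Fix $N>0$, and replace the distribution above $b$ by
$$\bar F(t)=\frac{e^{-b}}{1+(t-b)/\varepsilon},\qquad b\le t\le b+N\varepsilon,$$
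with highest value $b+N\varepsilon$. The virtual valuation is $t-1$ below $b$, then $b-\varepsilon$, and finally $b+N\varepsilon$ on the atom. It is thus nondecreasing.

Costs in $[b-1,b-\varepsilon)$ still have the unique best price $b$. The last block is best sold to the atom, whose mass is $e^{-b}/(1+N)$, and it earns at most $M\varepsilon$. The same argument as before gives
$$\frac{W_l}{W_k}\to\frac{A+Mbe^{-b}/(1+N)}{A+Mbe^{-b}}.$$
This is below $\delta$ for large $M$ and $N$. ∎

*Proof of Theorem 7.* Theorem 1 gives $\Gamma_1\le2$. For the converse, take $\lambda=1$, a block of length $1$ and cost $0$, and a block of length $\delta$ and cost $1/2$. One class earns $1/4$ from the first block alone, and $(1+\delta/2)^2/(4(1+\delta))>1/4$ from both. It therefore sells both, with demand tending to $1/2$ as $\delta\to0$. Without a limit, the second block has demand $1/4$. Only this block uses capacity, so $W_1/W_\infty\to2$.

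Now let $k\ge2$. Increments with $c(x)\ge1$ are never sold, and we omit them from all integrals over $x$. For a price $t=(1+z)/2$,
$$4g(t,c)=(1-c)^2-(z-c)^2.$$
An optimal $k$-class menu therefore attains
$$D_k\triangleq\min_{|Z|\le k}\int\operatorname{dist}(c(x),Z\cup\{1\})^2\,dx,$$
with $z=\bar c(I)$ on each cell $I$ and $z=1$ on unsold increments. Twice its spending on $I$ is
$$|I|\,\bar c(I)(1-\bar c(I))=\int_I\big[c(1-c)+(c-\bar c(I))^2\big]\,dx.$$
It follows that
$$2\lambda W_\infty=\int c(1-c)\,dx,\qquad 2\lambda W_k\le2\lambda W_\infty+D_k,\tag{8}$$
with equality if every increment is sold.

*Upper bound.* Let $\Psi(c)=\frac2\pi\arcsin\sqrt c$. Its derivative $\Psi'(c)=1/(\pi\sqrt{c(1-c)})$ is convex. Draw $\xi$ uniformly from $[0,1]$, and take
$$Z=\{0\}\cup\Big\{\Psi^{-1}\Big(\frac{j+\xi}{k-1}\Big):0\le j\le k-2\Big\}.$$
Fix $c\in(0,1)$ and let $d=\operatorname{dist}(c,Z\cup\{1\})$, so that $d\le\min\{c,1-c\}$. For $r<\min\{c,1-c\}$, convexity of $\Psi'$ gives
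$$\Pr(d>r)=\big(1-(k-1)[\Psi(c+r)-\Psi(c-r)]\big)_+\le\big(1-2(k-1)\Psi'(c)r\big)_+ .$$
Hence
$$\mathbb E[d^2]=\int_0^\infty2r\Pr(d>r)\,dr\le\frac{\pi^2c(1-c)}{12(k-1)^2}.$$
Integrating over the increments bounds $D_k$, and (8) gives the stated bound on $\Gamma_k$.

*Lower bound.* Fix $\delta\in(0,1/2)$ and $\lambda=1$. Choose $K'$ so that, for uniform $x$, the cost $c(x)$ has a density $\varphi$ proportional to $(c(1-c))^{-3/2}$ on $[\delta,1-\delta]$.

If an increment is unsold, its cost is at distance at least $\delta$ from $Z\cup\{1\}$. All costs within $\delta/2$ of it are then at distance at least $\delta/2$, which bounds $D_k$ below by a positive constant. Since $D_k\to0$, every increment is sold for large $k$, and equality holds in (8).

We use the following quantization theorem [18, Theorem 6.2]. For a compactly supported probability density $\varphi$ on $\mathbb R$,
$$\lim_{n\to\infty}n^2\min_{|Z|\le n}\int\operatorname{dist}(c,Z)^2\varphi(c)\,dc=\frac1{12}\Big(\int\varphi^{1/3}\Big)^3 .$$
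Applying it with $n=k+1$ gives
$$\liminf_{k\to\infty}k^2(\Gamma_k-1)\ge\frac{(\int\varphi^{1/3})^3}{12\int c(1-c)\varphi}=\frac1{12}\Big(\int_\delta^{1-\delta}\frac{dc}{\sqrt{c(1-c)}}\Big)^2 .$$
The right side tends to $\pi^2/12$ as $\delta\to0$. ∎
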